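# A Sharp Relaxation Condition for a Nonmonotone Algorithm of Moving Asymptotes on Problems with Hölder Continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Wang (2013) showed that the gradients generated by their nonmonotone algorithm of moving asymptotes tend to zero when the relaxation exponents $h_k$ are summable. This study weakens summability to $\sum h_k^{1+\theta}<\infty$, where $0<\theta\le1$. The objective is assumed to be bounded below, with a Lipschitz gradient and a $\theta$-Hölder Hessian near a level set that contains the iterates. The asymptotes are assumed to be bounded and to have slowly changing ratios, which is true of the smallest admissible ones. In particular, square summability is enough when the Hessian is Lipschitz. We also give conditions that keep the iterates in the level set, and we bound the total number of iterates that are not $\varepsilon$-stationary. Under these assumptions the new condition is exact for nonincreasing $h_k$: whenever the series diverges, the conclusion fails for some admissible objective and asymptotes.

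**Key words:** Unconstrained optimization, moving asymptotes, nonmonotone line search, nonsummable relaxation, global convergence

## INTRODUCTION

The problem studied here is:

$$\min_{x\in R^n} f(x) \tag{1}$$

where $f$ is continuously differentiable. For iterates $x^{k+1}=x^k+\alpha_ks^k$ we write $f_k=f(x^k)$ and $g^k=\nabla f(x^k)$. The Method of Moving Asymptotes (MMA) of Svanberg (1987) obtains the direction $s^k$ from a separable convex model. It was adapted to Eq. 1 by Wang and Ni (2008) and Hu *et al*. (2012).

A nonmonotone line search compares the trial value with a reference value $Q_k$ instead of $f_k$. Grippo *et al*. (1986) used the largest recent function value, and Yu and Pu (2008) used the larger of $f_k$ and an average of recent values. Under these rules $f_k$ never exceeds $f_0$.

In 2013, Hu and Wang combined MMA directions with a relaxed test, building on Hu and Ni (2010):

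$$f(x^k+\alpha s^k)\le\mu_kQ_k+\rho\alpha(g^k)^Ts^k,\qquad \mu_k=\begin{cases}\lambda^{h_k},&Q_k>0\\ \lambda^{-h_k},&Q_k\le0\end{cases} \tag{2}$$

where $\lambda\ge1$, $h_k\ge0$ and $Q_k$ is a weighted average. The factor $\mu_k$ lets the iterates leave their initial valley. The main theorem of Hu and Wang (2013) states that $\|g^k\|\to0$ if $\sum h_k<\infty$ and $f$ is bounded, with Lipschitz gradient, on a suitable level set. For their choice $h_k=(k+1)^{-p}$ this requires $p>1$.

The general theory of relaxed searches treats the additive test:

$$f(x^k+\alpha s^k)\le f_k+\nu_k+\rho\alpha(g^k)^Ts^k \tag{3}$$

Sachs and Sachs (2011) and Grapiglia and Sachs (2017) analysed it for summable $\nu_k$. The non-descent framework of Qiu *et al*. (2024) also uses summability to obtain $\|g^k\|\to0$. The closest work on nonsummable terms is that of Grapiglia and Sachs (2021) and Aminifard and Grapiglia (2025). They bound the time until the *first* small gradient. Such bounds lead to $\liminf\|g^k\|=0$, but they do not prevent the iterates from climbing slowly and falling steeply infinitely often. We know of no earlier result that excludes this behaviour for nonsummable terms under finite smoothness assumptions alone.

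We exclude it under the condition $\sum h_k^{1+\theta}<\infty$. The additional hypotheses are a $\theta$-Hölder Hessian and bounded asymptotes whose ratios change by $O(\|g^k\|^\theta)$ per step. The iterates must stay in a level set on which these hypotheses hold. For any level above $f_0$, this is automatic when $\lambda$ is close to 1. For $\theta=1$ the admissible range grows from $p>1$ to $p>1/2$. No convexity, compactness or Łojasiewicz inequality is used.

The reason is that oscillations of size $\sqrt{h_k}$ across a valley cause only a higher-order drift along it. This picture is known from large-step gradient descent (Damian *et al*., 2023), which Galli *et al*. (2026) relate to nonmonotone searches. Comparing an iterate with a nearby point on the valley floor also appears in Davis *et al*. (2024). Here that point is produced by one regularized Newton step, which is used only in the proof and needs no assumption on the shape of the valley.

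Section 2 states the algorithm and section 3 proves its convergence. Section 4 shows that the condition on $h_k$ cannot be weakened for nonincreasing sequences.

## NONMONOTONE ALGORITHM OF MOVING ASYMPTOTES

**Search direction:** Fix $c_1>0$, $0<c_2<1$, $\tau>0$ and $\mu>1$, and put $b=(1-c_2)/c_1^2$. The model parameters and the asymptotes $\pm a_i^k$ satisfy:

$$\eta_i^k=\frac{b}{\max\{|g_i^k|,0.01\}},\qquad m_i^k=\frac{\mu b}{\tau\|g^k\|+\eta_i^k},\qquad a_i^k\ge\tau\|g^k\|+\eta_i^k \tag{4}$$

After simplification, the $i$-th subproblem of Hu and Wang (2013) reads:

$$\min\ g_i^ks+\frac{m_i^ks^2}{a_i^k-\operatorname{sign}(g_i^k)s}\qquad\text{s.t. }|s|\le\beta_i^k=\min\{c_1,c_2a_i^k\} \tag{5}$$

They use another value of $\eta_i^k$ when $g_i^k=0$, but the solution is then $0$ in either case. The objective in Eq. 5 is strictly convex, and differentiation gives the solution:

$$s_i^k=-\operatorname{sign}(g_i^k)\min\{\beta_i^k,\ a_i^k\psi(|g_i^k|/m_i^k)\} \tag{6}$$

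where $\psi(u)=(1-u)^{-1/2}-1$ for $0\le u<1$ and $\psi(u)=\infty$ for $u\ge1$.

**Search step:** Fix an integer $M\ge1$. Let $F_k$ be the largest of the values $f_{k-l}$, $0\le l\le\min\{k,M-1\}$. We allow $Q_k$ to be any number between the smallest of these values and $F_k$. This covers all the reference values mentioned above, with no lower bound on the averaging weights.

**Algorithm 1:**

**Step 1:** Choose $x^0$, the parameters above, $\rho\in(0,1/2)$, $\lambda\ge1$ and $h_k\ge0$. Set $k=0$

**Step 2:** Stop if $g^k=0$

**Step 3:** Choose asymptotes satisfying Eq. 4 and compute $s^k$ from Eq. 6

**Step 4:** Starting from $\alpha=1$, multiply $\alpha$ by factors in $[0.01,0.99]$ until Eq. 2 holds. Call the result $\alpha_k$

**Step 5:** Set $x^{k+1}=x^k+\alpha_ks^k$, increase $k$ and return to step 2

Step 4 terminates whenever $Q_k\ge f_k$. With a plain average it need not terminate, and our results concern every infinite run. Hu and Wang also state their rule with an abstract forcing function. We treat the Armijo form used in their algorithm.

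Let $\theta\in[0,1]$, fix a level $B$ and put $\Omega=\{x:f(x)\le B\}$.

**Assumption 1:** The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\Omega'=\{x:\operatorname{dist}(x,\Omega)<c_1\sqrt n+1\}$. If $\theta>0$, then $\nabla^2f$ exists and is $\theta$-Hölder on $\Omega'$.

**Assumption 2:** There is a constant $L_a$ such that $a_i^k\le L_a$ whenever $x^k\in\Omega$, and:

$$\left|\frac{a_i^{k+1}}{a_1^{k+1}}-\frac{a_i^k}{a_1^k}\right|\le L_a\|g^k\|^\theta\qquad\text{whenever }x^k,x^{k+1}\in\Omega \tag{7}$$

Both assumptions are in force until the end of section 3. We put:

$$\xi_k=\lambda^{h_k}-1$$

The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on the data in the two assumptions and on $c_1,c_2,\tau,\mu,\rho,M$. They do not depend on $k$, $\lambda$ or $\{h_k\}$.

**Lemma 1:** If $x^k\in\Omega$, then $\|g^k\|\le C$, $c\le a_i^k\le C$, $\alpha_k\ge c$ and:

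$$s_i^k=-\frac{50}{\mu}a_i^kg_i^k+O(\|g^k\|^2) \tag{8}$$

$$\|s^k\|+\|g^{k+1}-g^k\|\le C\|g^k\|,\qquad|f_{k+1}-f_k|\le C\|g^k\|^2 \tag{9}$$

If moreover $F_k\le B$, then:

$$f_{k+1}\le F_k+C\xi_k-c\|g^k\|^2 \tag{10}$$

**Proof:** A step of length one along $-g^k$ gives $\inf f\le B-\|g^k\|+L/2$. Hence $g^k$ is bounded, and $\eta_i^k,m_i^k,a_i^k,\beta_i^k$ lie between positive constants.

We have $\psi(u)\ge u/2$ for all $u\ge0$ and $\psi(u)\le u$ for $u\le1/2$. If $|g_i^k|>m_i^k/2$, then $|s_i^k|\le c_1\le C|g_i^k|$. Thus $c|g_i^k|\le|s_i^k|\le C|g_i^k|$ in all cases. This gives $(g^k)^Ts^k\le-c\|g^k\|^2$. Since all trial points lie in $\Omega'$, it also gives Eq. 9.

For small $\|g^k\|$ the bound $\beta_i^k$ is inactive and $m_i^k=\mu/100+O(\|g^k\|)$. Then $\psi(u)=u/2+O(u^2)$ yields Eq. 8. For $\|g^k\|$ bounded away from zero, Eq. 8 is trivial.

The derivative of $\alpha\mapsto f(x^k+\alpha s^k)-\rho\alpha(g^k)^Ts^k$ is at most $(1-\rho)(g^k)^Ts^k+L\alpha\|s^k\|^2$. So this function decreases on $[0,\bar\alpha]$ for a constant $\bar\alpha\in(0,1]$. If $\alpha_k<1$, the preceding trial step was rejected while the smaller step $\alpha_k$ was accepted. That trial step therefore exceeds $\bar\alpha$, and $\alpha_k\ge\bar\alpha/100$.

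Finally, $\mu_kQ_k\le Q_k+\xi_k|Q_k|\le F_k+C\xi_k$, which gives Eq. 10. ∎

The proof did not use Eq. 7. For $\theta=0$, Assumption 2 therefore amounts to boundedness of the asymptotes.

The smallest admissible asymptotes, $a_i^k=\tau\|g^k\|+\eta_i^k$, satisfy Assumption 2 for every $\theta\in[0,1]$. Indeed, on $\Omega$ they lie between positive constants and are Lipschitz functions of $g^k$, so Eq. 7 follows from Eq. 9.

Next we group the iterations into blocks of length $M$, as in Dai (2002).

**Lemma 2:** If $F_k\le B$ and $x^{k+1},\dots,x^{k+M}\in\Omega$, then:

$$F_{k+M}\le F_k-c\|g^k\|^2+C\sum_{l=0}^{M-1}\xi_{k+l} \tag{11}$$

**Proof:** Let $T_i=F_k+C\sum_{l<i}\xi_{k+l}$, with $C$ from Eq. 10. By induction, $F_{k+i}\le T_i$ for $0\le i\le M$. By Eq. 10 and Eq. 9, the gaps $w_i=T_i-f_{k+i}$ satisfy:

$$w_{i+1}\ge c\|g^{k+i}\|^2,\qquad w_{i+1}\ge w_i-C\|g^{k+i}\|^2$$

Hence $w_i\le(1+C/c)w_{i+1}$. It follows that $w_i\ge(1+C/c)^{1-M}c\|g^k\|^2$ for $1\le i\le M$. Since $F_{k+M}=\max_{1\le i\le M}(T_i-w_i)$, Eq. 11 holds. ∎

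## GLOBAL CONVERGENCE

One step can raise $f$ by an amount of order $\|g^k\|^2$. We first construct corrected values that can rise only by a higher-order amount.

**Lemma 3:** For each $k$ with $x^k\in\Omega$ there is a number $\Phi_k\ge\inf f$ such that:

$$0\le f_k-\Phi_k\le C\|g^k\|^2 \tag{12}$$

$$\Phi_{k+1}-\Phi_k\le C\|g^k\|^{2+2\theta}\qquad\text{whenever }x^k,x^{k+1}\in\Omega \tag{13}$$

**Proof:** For $\theta=0$ take $\Phi_k=f_k$. Let $\theta>0$. Put $S_k=\operatorname{diag}(a_i^k/a_1^k)^{1/2}$ and $t_k=50\alpha_ka_1^k/\mu$. By Lemma 1, $c\le t_k\le T$ for a constant $T$, and:

$$x^{k+1}-x^k=-t_kS_k^2g^k+O(\|g^k\|^2) \tag{14}$$

Let $\varphi(u)=1/\max\{u,1/T\}$, applied to symmetric matrices through their eigenvalues. Define:

$$H_k=\nabla^2f(x^k),\quad A_k=S_kH_kS_k,\quad R_k=S_k\varphi(A_k)S_k,\quad \hat x^k=x^k-R_kg^k$$

Since $\|H_k\|\le L$, we have $cI\preceq R_k\preceq CI$.

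We omit the index $k$ where no confusion arises, and suppose first that $\delta=\|g^k\|$ is small. All points used below then lie in a ball of radius $C\delta<1$ about $x^k$, on which $\nabla^2f=H+O(\delta^\theta)$.

The inequality $u\varphi(u)\le1$ gives $RHR\preceq R$. In the expansion:

$$f(\hat x^k)-f_k=-g^TRg+\tfrac12g^TRHRg+O(\delta^{2+\theta})$$

the first two terms therefore sum to at most $-c\delta^2$. For small $\delta$ this yields:

$$0\le f_k-f(\hat x^k)\le C\delta^2 \tag{15}$$

Now let $x^{k+1}\in\Omega$ as well. If $(l,u)$ and $(l',u')$ are eigenpairs of symmetric matrices $A$ and $A'$, then:

$$u^T(\varphi(A)-\varphi(A'))u'=(\varphi(l)-\varphi(l'))u^Tu'$$

The function $\varphi$ is $T^2$-Lipschitz. Summing squares over two orthonormal eigenbases gives the standard bound $\|\varphi(A)-\varphi(A')\|_F\le T^2\|A-A'\|_F$. Together with Eq. 7 and Assumption 1, it shows that $R_{k+1}=R+O(\delta^\theta)$.

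Also $g^{k+1}=g+H(x^{k+1}-x^k)+O(\delta^{1+\theta})$. Therefore:

$$\hat x^{k+1}-\hat x^k=(I-RH)(x^{k+1}-x^k)+O(\delta^{1+\theta})$$

$$\nabla f(\hat x^k)=(I-HR)g+O(\delta^{1+\theta})$$

Put $v=(I-A\varphi(A))Sg$. Direct multiplication gives $(I-RH)S^2g=Sv$ and $(I-HR)g=S^{-1}v$. By Eq. 14:

$$\hat x^{k+1}-\hat x^k=-tSv+O(\delta^{1+\theta}),\qquad\nabla f(\hat x^k)=S^{-1}v+O(\delta^{1+\theta})$$

Taylor's formula at $\hat x^k$ now gives:

$$f(\hat x^{k+1})-f(\hat x^k)\le-t\|v\|^2+\frac{t^2}{2}v^TAv+C\left(\delta^\theta\|v\|^2+\delta^{1+\theta}\|v\|+\delta^{2+2\theta}\right)$$

Since $1-u\varphi(u)=0$ for $u\ge1/T$, the vector $v$ lies in the span of the eigenvectors of $A$ with eigenvalues below $1/T$. Hence $t^2v^TAv\le t\|v\|^2$. For small $\delta$ we obtain:

$$f(\hat x^{k+1})-f(\hat x^k)\le-c\|v\|^2+C\delta^{1+\theta}\|v\|+C\delta^{2+2\theta}\le C\delta^{2+2\theta} \tag{16}$$

Choose a constant $\delta_0>0$ such that Eq. 15 and Eq. 16 hold for $\delta\le\delta_0$. Set $\Phi_k=f(\hat x^k)$ if $\|g^k\|\le\delta_0$, and $\Phi_k=f_k$ otherwise. Then Eq. 12 holds.

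If both $\|g^k\|$ and $\|g^{k+1}\|$ are at most $\delta_0$, then Eq. 13 is Eq. 16. Otherwise $\|g^k\|\ge c\delta_0$ by Eq. 9. In that case Eq. 9 and Eq. 12 give $\Phi_{k+1}-\Phi_k\le C\|g^k\|^2\le C\|g^k\|^{2+2\theta}$. ∎

Lemma 2 is useful for large gradients and Lemma 3 for small ones. The next theorem combines them in one sequence. Given $k_0\ge0$, write:

$$k_j=k_0+jM,\qquad\Gamma_j=\|g^{k_j}\|^2,\qquad\zeta_j=\max_{k_j\le k<k_{j+1}}\xi_k$$

**Theorem 1:** Under Assumptions 1 and 2 there are constants $c,C,K>0$ with the following property. For any $u_0>0$, put $\omega(u)=\min\{1,Ku^\theta\}$ for $0\le u<u_0$ and $\omega(u)=1$ for $u\ge u_0$. Suppose that $F_{k_0}\le B$ and $x^k\in\Omega$ for $k_0\le k\le k_J$, where $J$ may be infinite. Then there are numbers $\Psi_j$, $0\le j\le J$, with:

$$\Psi_0\le F_{k_0},\qquad\Psi_j\ge\max\{\inf f,\ F_{k_j}-u_0\} \tag{17}$$

For $j<J$ they satisfy $|\Psi_{j+1}-f_{k_j}|\le C\Gamma_j$ and:

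$$\Psi_{j+1}\le\Psi_j-c\Gamma_j\,\omega(c\Gamma_j)+C\zeta_j\,\omega(C\zeta_j) \tag{18}$$

**Proof:** Write Lemma 2 as $F_{k_{j+1}}\le F_{k_j}-2c_0\Gamma_j+C_0\zeta_j$. Define:

$$V_0=F_{k_0},\qquad V_{j+1}=F_{k_{j+1}}+c_0\Gamma_j,\qquad U_j=V_j-\Phi_{k_j}\ge0$$

By Eq. 9, for $k_j\le k\le k_{j+1}$ we have:

$$\|g^k\|^2+|f_k-f_{k_j}|\le C\Gamma_j \tag{19}$$

Together with Lemmas 2 and 3, this gives constants $C_1,C_2>0$ such that:

$$V_{j+1}-V_j\le C_0\zeta_j-c_0\Gamma_j,\qquad c_0\Gamma_j\le U_{j+1}\le C_1\Gamma_j,\qquad\Phi_{k_{j+1}}-\Phi_{k_j}\le C_2\Gamma_j^{1+\theta}$$

Take $K=2C_2/c_0^{1+\theta}$ and set:

$$\Psi_j=\Phi_{k_j}+\int_0^{U_j}\omega(u)\,du$$

The integral lies between $\max\{0,U_j-u_0\}$ and $U_j$. This proves Eq. 17. With Eq. 12 and Eq. 19, it also proves the bound on $|\Psi_{j+1}-f_{k_j}|$.

Put $\omega_j=\omega(U_{j+1})\in[0,1]$. Since $\omega$ is nondecreasing, $\int_{U_j}^{U_{j+1}}\omega\le\omega_j(U_{j+1}-U_j)$, whichever endpoint is larger. Consequently:

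$$\begin{aligned}\Psi_{j+1}-\Psi_j&\le(1-\omega_j)(\Phi_{k_{j+1}}-\Phi_{k_j})+\omega_j(V_{j+1}-V_j)\\&\le(1-\omega_j)C_2\Gamma_j^{1+\theta}+\omega_j(C_0\zeta_j-c_0\Gamma_j)\end{aligned}$$

Either $\omega_j=1$, or $\omega_j=KU_{j+1}^\theta\ge2C_2\Gamma_j^\theta/c_0$. In both cases the first term is at most $\omega_jc_0\Gamma_j/2$. Thus:

$$\Psi_{j+1}-\Psi_j\le-\frac{c_0}{4}\omega_j\Gamma_j+\omega_j\left(C_0\zeta_j-\frac{c_0}{4}\Gamma_j\right)$$

In the first term, $\omega_j\ge\omega(c_0\Gamma_j)$. The second term is positive only if $\Gamma_j<4C_0\zeta_j/c_0$, and then $\omega_j\le\omega(4C_0C_1\zeta_j/c_0)$. This proves Eq. 18. ∎

The main result follows from this inequality.

**Theorem 2:** Let Assumptions 1 and 2 hold and let all iterates lie in $\Omega$. Then, for every $N$:

$$\sum_{k<N}\|g^k\|^{2+2\theta}\le C\Big(1+\sum_{k<N}\xi_k^{1+\theta}\Big) \tag{20}$$

If $\sum h_k^{1+\theta}<\infty$, then $\{f_k\}$ converges and:

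$$\lim_{k\to\infty}\|g^k\|=0$$

Moreover, for every $\varepsilon>0$:

$$\#\{k:\|g^k\|\ge\varepsilon\}\le\frac{C}{\varepsilon^2}\Big(1+\sum_k\xi_k^{1+\theta}+\sum_{k:\ \xi_k\ge c\varepsilon^2}\xi_k\Big) \tag{21}$$

**Proof:** Apply Theorem 1 with $k_0=0$ and $u_0=1$. Then $\omega(u)\le Cu^\theta$ for all $u$. Since $\Gamma_j$ is bounded, $\omega(c\Gamma_j)$ is at least a constant multiple of $\Gamma_j^\theta$. Hence:

$$\Psi_{j+1}\le\Psi_j-c\Gamma_j^{1+\theta}+C\zeta_j^{1+\theta}$$

Sum this over the complete blocks before $N$, and use Eq. 17 and Eq. 19. The last, incomplete block contributes at most a constant. This proves Eq. 20.

If $\sum h_k^{1+\theta}<\infty$, then $\sum\xi_k^{1+\theta}<\infty$, so $g^k\to0$. The sequence $\Psi_j$ is bounded below and its positive increments are summable, so it converges. Since $|f_k-\Psi_{j+1}|\le C\Gamma_j$ throughout block $j$, the sequence $f_k$ converges too.

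If block $j$ contains an index with $\|g^k\|\ge\varepsilon$, then $\Gamma_j\ge c'\varepsilon^2$ for a constant $c'$, by Eq. 19. Apply Theorem 1 again with $u_0=cc'\varepsilon^2$, where $c$ is the constant in Eq. 18. For each such block the negative term in Eq. 18 is at most $-u_0$. The positive term is at most a constant times $\zeta_j^{1+\theta}$ when $C\zeta_j<u_0$, and at most $C\zeta_j$ otherwise. Summation gives Eq. 21. ∎

For $h_k=(k+1)^{-p}$ with $1/(1+\theta)<p<1$, Eq. 21 shows that only $O(\varepsilon^{-2/p})$ iterates of the entire run have $\|g^k\|\ge\varepsilon$. Here the constant also depends on $\lambda$ and $p$.

It remains to say when the iterates stay in $\Omega$.

**Theorem 3:** Let Assumptions 1 and 2 hold and let $\sum h_k^{1+\theta}<\infty$.

(a) If $\sum h_k<\infty$ and $B\ge\lambda^{\sum h_k}|f_0|$, then all iterates lie in $\Omega$.

(b) If $B>f_0$, there is $\lambda_0>1$ such that all iterates lie in $\Omega$ whenever $1\le\lambda\le\lambda_0$.

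(c) If the two assumptions hold at every level $B$, then for every $\lambda\ge1$ either $f_k\to+\infty$, or $\{f_k\}$ converges and $\|g^k\|\to0$.

**Proof:** Eq. 2 gives $\max\{F_{k+1},0\}\le\lambda^{h_k}\max\{F_k,0\}$, which proves (a).

For the other parts we prove the following claim. If $F_{k_0}\le B-3u_0$ and $\sum_{k\ge k_0}\xi_k^{1+\theta}$ is small enough in terms of $u_0$ and the constants, then all later iterates lie in $\Omega$.

Suppose that the iterates from $k_0$ to $k_J$ do. We have $\omega(u)\le\max\{K,u_0^{-\theta}\}u^\theta$. Hence the positive terms in Eq. 18 sum to at most $u_0$ when the series is small. By Eq. 17:

$$F_{k_J}\le\Psi_J+u_0\le F_{k_0}+2u_0\le B-u_0$$

A small series also ensures that $C\xi_k\le u_0/M$ in Eq. 10. Applying Eq. 10 successively shows that the next $M$ iterates lie in $\Omega$. The claim follows by induction on $J$.

Part (b) is the case $k_0=0$, because $\sum\xi_k^{1+\theta}\to0$ as $\lambda\downarrow1$.

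For (c), suppose that $f_k\not\to+\infty$. Then infinitely many iterates lie in one level set. By Lemma 1, their successors lie in a common, larger level set. Repeating this argument $M-1$ times gives a number $B_0$ with $F_k\le B_0$ infinitely often. Apply the claim with $B=B_0+3$, $u_0=1$ and a large such index $k_0$. It shows that $\{f_k\}$ is bounded, so Theorem 2 applies at the level $\sup_kf_k$. ∎

The case $\theta=0$ of Theorems 2 and 3(a) is the summable setting of Hu and Wang (2013). Part (c) applies with $\theta=1$ to every coercive $C^3$ function when the smallest asymptotes are used.

The proofs of Theorems 1 and 2 use the subproblem and the factor $\mu_k$ only through Lemma 1. They therefore also cover backtracking steepest descent under Eq. 3, with initial steps between two positive constants. One takes $S_k=I$ and $\xi_k=\nu_k$, and enlarges $\Omega'$ to contain the trial segments.

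## EXAMPLES SHOWING SHARPNESS

We now show that each of the two assumptions separately limits the exponent in Theorem 2.

**Theorem 4:** Let $\theta\in[0,1]$ and $\lambda>1$, and let $\{h_k\}$ be nonincreasing with $\sum h_k^{1+\theta}=\infty$. Fix the other parameters and any reference rule with $Q_k\ge f_k$, for example $M=1$. In each setting below there are an objective, a starting point and asymptotes satisfying Eq. 4 for which $\alpha_k=1$ for all $k$, the values $f_k$ are bounded and $\limsup\|g^k\|>0$.

(a) The dimension is 2. Assumption 1 holds with exponent $\theta$ at every level, Assumption 2 holds with exponent 1, and each $s^k$ is a multiple of $-g^k$.

(b) An integer $r\ge3$ is prescribed and the dimension depends on $r$. The objective is coercive and of class $C^r$, and Assumption 2 holds with exponent $\theta$.

**Proof:** We begin with the preparations common to both constructions.

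*Prescribing the steps.* Fix $\gamma\ge1$ with $\mu\gamma/200>100b$. Given $t_{k,i}\in[1/4,4]$ and a small gradient, choose:

$$a_i^k=\frac{\gamma t_{k,i}|g_i^k|}{\psi(|g_i^k|/m_i^k)}=\frac{\mu\gamma}{50}\,t_{k,i}\,\big(1+O(\|g^k\|)\big) \tag{22}$$

using the limiting value when $g_i^k=0$. There is $\delta_1>0$ such that, for $\|g^k\|\le\delta_1$, this choice satisfies Eq. 4 and leaves the bound $\beta_i^k$ inactive. Then $s_i^k=-\gamma t_{k,i}g_i^k$.

We take $f=1+E/\gamma$ with $E\ge0$. Any step $s_i^k=-t_{k,i}\partial_iE(x^k)$ is then available when $\|\nabla E(x^k)\|\le\delta_1$. Since $Q_k\ge f_k\ge1$ and $\rho<1/2$, the unit step is accepted if:

$$E(x^k+s^k)-E(x^k)-\tfrac12\nabla E(x^k)^Ts^k\le\nu_k:=\gamma h_k\ln\lambda \tag{23}$$

*Scales.* It suffices to verify Eq. 23 for a smaller nonincreasing sequence with divergent series, so we may assume that $h_k\to0$. Fix $\kappa\in(0,1)$ and a large integer $j_0$. For $j\ge j_0$ put:

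$$\varepsilon_j=2^{-j},\qquad d_j=\kappa\varepsilon_j^{1+\theta},\qquad N_j=\#\{k:\nu_k\ge10\varepsilon_j^2\}$$

and let $N_{j_0-1}=0$. By monotonicity, $\nu_k\ge10\varepsilon_j^2$ exactly when $k<N_j$. Also $N_j\to\infty$. If $j>j_0$ and $N_{j-1}\le k<N_j$, then $\nu_k<40\varepsilon_j^2$. Hence:

$$\sum_jd_j^2(N_j-N_{j-1})=\infty,\qquad\sum_jd_j<\infty \tag{24}$$

Finally, fix a nondecreasing $C^\infty$ function $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\sigma'\le2$ everywhere and $\sigma'=2$ on $[1/3,2/3]$. Below, $\delta>0$ is a small fixed number.

**Function 1: A rippled valley, for part (a).** Take $\kappa=1/16$. Form a list $j(0)\le j(1)\le\cdots$ in which each $j\ge j_0$ occurs $\lfloor d_j(N_j-N_{j-1})/10\rfloor$ times, and put $e_l=d_{j(l)}$. By Eq. 24 the list is infinite and $\sum e_l=\infty$.

Let $W(z)=0$ for $z\le0$. On the cell $[l,l+1]$ define:

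$$W(z)=\begin{cases}W(l)+\tfrac14e_l\,\sigma(z-l),&W(l)<\delta\\ W(l)-\delta\,\sigma(z-l),&W(l)\ge\delta\end{cases}$$

This function is nonnegative, smooth and bounded together with each of its derivatives. Since $\sum e_l=\infty$, infinitely many cells are of the second, descending kind. For small $\delta$ and large $j_0$ we have $|W''|\le1/6$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(1,2)$ and equal to 1 on $[5/4,7/4]$. Define:

$$E(z,y)=W(z)+y^2-\sum_{j\ge j_0}d_j\varepsilon_j\,\chi\!\left(\frac{|y|}{\varepsilon_j}\right)\sin\frac{z+4\pi|y|}{\varepsilon_j}$$

The terms of the series have disjoint supports and are bounded in absolute value by $y^2$, so $E\ge0$. The derivatives of order $i$ of the $j$-th term are $O(\varepsilon_j^{2+\theta-i})$. Hence $\nabla E$ is Lipschitz on $R^2$.

For $\theta>0$ the series converges in $C^2$. Between two points at distance $u$, the Hessians of at most two terms change, each by at most $C\min\{\varepsilon_j^\theta,\varepsilon_j^{\theta-1}u\}\le Cu^\theta$. Thus Assumption 1 holds.

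Call $(z,y)$ *aligned at scale $j$* if $|y|/\varepsilon_j\in[5/4,7/4]$ and $(z+4\pi|y|)/\varepsilon_j$ is a multiple of $2\pi$. At such a point:

$$E=W(z)+y^2,\qquad\partial_zE=W'(z)-d_j,\qquad\partial_yE=\operatorname{sign}(y)(2|y|-4\pi d_j)$$

and $4\pi d_j<|y|$.

Start from $x^0=(0,\tfrac32\varepsilon_{j(0)})$, which is aligned at scale $j(0)$. Suppose that $x^k=(z_k,y_k)$ has $z_k\in[l,l+1)$ and is aligned at a scale $i\le j(l)$. Write $Y=|y_k|$ and $v=d_i-W'(z_k)$, so that $d_i/2\le v\le d_i+2\delta$. For $Y'\in[\tfrac54\varepsilon_{j(l)},\tfrac74\varepsilon_{j(l)}]$ put:

$$t=\frac{Y+Y'}{2Y-4\pi d_i}\in[1/2,3]$$

Then:

$$x^k-t\nabla E(x^k)=\big(z_k+tv,\ -\operatorname{sign}(y_k)Y'\big)$$

As $Y'$ crosses its interval, the phase $(z_k+tv+4\pi Y')/\varepsilon_{j(l)}$ increases continuously by more than $2\pi$. So some $Y'$ makes the new point aligned at scale $j(l)$. We take that point as $x^{k+1}$. Since $z_{k+1}>z_k$, the construction continues.

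For small $\delta$ and large $j_0$ we have $\|\nabla E(x^k)\|\le\delta_1$ and:

$$e_l/4\le z_{k+1}-z_k\le1/3 \tag{25}$$

Cell $l$ therefore contains at most $5/e_l$ iterates. If $x^k$ was assigned scale $i$, then:

$$k\le\sum_{l:\ j(l)\le i}5/e_l\le N_i/2<N_i$$

so $\nu_k\ge10\varepsilon_i^2$.

To check Eq. 23, use $|W''|\le1/6$ and $t\le3$. These give:

$$W(z_k+tv)-W(z_k)+\tfrac12tv^2\le tvd_i-\tfrac14tv^2\le3d_i^2$$

The left side of Eq. 23 is thus at most:

$$3d_i^2+Y'^2+(Y+Y')Y\le\left(\tfrac{3}{256}+\tfrac{49}{16}+\tfrac{49}{8}\right)\varepsilon_i^2<10\varepsilon_i^2$$

Hence every unit step is accepted.

Both coordinates use the same $t$, so Eq. 22 gives bounded asymptotes with $a_2^k/a_1^k=1+O(\|g^k\|)$. By Eq. 9, Assumption 2 holds with exponent 1.

The values $E(x^k)$ are bounded. By Eq. 25, the middle third of every descending cell contains some $z_k$, and there $\|\nabla E(x^k)\|\ge2\delta$. This proves (a).

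**Function 2: A coercive function, for part (b).** We use a function that is not constant along an arc of critical points (Whitney, 1935). Obtaining one from a fractal arc follows Norton (1989). Two published results are needed.

- Every power less than one of a doubling metric admits a bi-Lipschitz embedding into some Euclidean space (Assouad, 1983). Hence, for some $n$, there is a curve $P:[0,1]\to R^{n-2}$ with $c|u-u'|\le\|P(u)-P(u')\|^{r+1}\le|u-u'|$.
- Let $Z$ be compact and let $|G(z)-G(z')|\le C\|z-z'\|^{r+1}$ on $Z$. Then $G$ has a $C^r$ extension with Lipschitz $r$-th derivatives, whose derivatives of orders $1,\dots,r$ vanish on $Z$. This is a case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4).

Apply the second result to $Z=P([0,1])$ and $G(P(u))=u$. Taylor's formula gives $\|\nabla G(z)\|\le C\operatorname{dist}(z,Z)^r$. Write $q=(z,w)\in R^{n-2}\times R$. On an open ball containing $Z\times[0,2]$ put:

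$$W(q)=1+\delta\,G(z)(1-\sigma(w))$$

Take $\delta$ so small that on this ball $W\ge1/2$, $\|\nabla W\|\le\delta_1/2$, $\|\nabla^2W\|\le1/2$ and:

$$\|\nabla W(z,0)\|\le\tfrac12\operatorname{dist}(z,Z)^r \tag{26}$$

Using a cutoff, extend $W$ to a nonnegative coercive $C^r$ function. Set $E=W(q)+y^2$, where $(q,y)$ are orthonormal coordinates in $R^n$ whose $y$-axis points along $(1,\dots,1)$.

Take $\kappa=1/(2\sqrt n)$. For $N_{j-1}\le k<N_j$, we say that step $k$ has scale $j$ and write $\varepsilon(k)=\varepsilon_j$ and $d(k)=d_j$. By Eq. 24, $\sum d(k)=\infty$. We use the iteration:

$$y_k=(-1)^k\varepsilon(k),\qquad t_k=\frac12\Big(1+\frac{\varepsilon(k+1)}{\varepsilon(k)}\Big),\qquad q_{k+1}=q_k-t_k\big(\nabla W(q_k)-e^k\big)$$

Here $t_k\in[1/2,1]$ and $y_{k+1}=y_k-2t_ky_k$. Thus $s^k=-t_k(\nabla E(x^k)-e^k)$, where $e^k$ has no $y$-component. We always require $\|e^k\|\le d(k)$, and we allow $e^k\ne0$ only if $\|\nabla W(q_k)\|\le d(k)$. The points $q_k$ will stay in the ball, so $\|\nabla E(x^k)\|\le\delta_1$ for large $j_0$.

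Every such step is available. If $e^k\neq0$, then in the original coordinates:

$$|\partial_iE(x^k)|\ge2\varepsilon(k)/\sqrt n-d(k)\ge\varepsilon(k)/\sqrt n$$

Hence $s_i^k=-t_{k,i}\partial_iE(x^k)$ with $|t_{k,i}/t_k-1|\le\varepsilon(k)^\theta/2$. Since $\varepsilon(k)\le\|\nabla E(x^k)\|$, Eq. 22 gives $a_i^k/a_1^k=1+O(\|g^k\|^\theta)$. By Eq. 9, Assumption 2 holds with exponent $\theta$.

Every such step is also accepted. With $\Delta=q_{k+1}-q_k$ we have $\nabla W(q_k)=e^k-\Delta/t_k$. The left side of Eq. 23 is therefore at most:

$$\tfrac12(e^k)^T\Delta-\tfrac14\|\Delta\|^2+2\varepsilon(k)^2\le\tfrac14d(k)^2+2\varepsilon(k)^2\le\nu_k$$

Whenever $\|\nabla W(q_k)\|\le d(k)/2$, we can produce any displacement with $\|\Delta\|\le d(k)/4$ by taking $e^k=\nabla W(q_k)+\Delta/t_k$. Starting from $q_0=(P(0),0)$, we repeat three stages.

*Climb.* At scale $j$ let $\ell_j=d_j^{1/r}$. Move along the chord from $(P(u),0)$ to $(P(u'),0)$, where $u'=\min\{1,u+\ell_j^{r+1}\}$. The chord has length at most $\ell_j$, and $\|\nabla W\|\le d_j/2$ on it by Eq. 26. It can thus be traversed in at most $5\ell_j/d_j$ steps. Unless $u'=1$, this advances $u$ by $\ell_jd_j$.

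Begin a chord only if it can be finished within the current scale. Otherwise keep $q_k$ fixed until the scale changes. A scale spent entirely in this stage advances $u$ by at least:

$$\tfrac15d_j^2(N_j-N_{j-1})-\ell_jd_j$$

By Eq. 24, the point $(P(1),0)$ is reached in finitely many steps.

*Fall.* On $z=P(1)$ we have $\nabla W=(0,-\delta\sigma'(w))$. Take $e^k=(0,d(k))$ if $\delta\sigma'(w_k)\le d(k)$, and $e^k=0$ otherwise. Each step increases $w$ by at least $d(k)/2$ and by at most $2\delta+d(k)$, which we may assume to be at most $1/3$. After finitely many steps $w$ reaches a value $\bar w\in[1,4/3]$. On the way some $w_k$ lies in $[1/3,2/3]$, and there $\|\nabla E(x^k)\|\ge2\delta$.

*Return.* Move along straight segments to $(P(0),\bar w)$ and then to $(P(0),0)$. The gradient of $W$ vanishes on both segments. Since $\sum d(k)=\infty$, this also takes finitely many steps.

The run is bounded and contains infinitely many falls. This proves (b). ∎

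## CONCLUSION

For runs that stay in a level set on which Assumptions 1 and 2 hold, the condition $\sum h_k^{1+\theta}<\infty$ guarantees $\|g^k\|\to0$. For $\lambda>1$ and nonincreasing $h_k$, it is also necessary for this guarantee to hold over the whole class. With $h_k=(k+1)^{-p}$ the exact range is:

$$p>\frac{1}{1+\theta}$$

A Lipschitz Hessian and the smallest asymptotes thus permit every $p>1/2$, although the total relaxation is infinite for $p\le1$. Theorem 4(b) with $\theta=1$ shows that, over all dimensions and all asymptotes allowed by Assumption 2, no higher finite order of smoothness lowers this threshold.

The examples use specially chosen admissible asymptotes. They do not rule out weaker conditions for one fixed asymptote rule, or for narrower classes such as coercive $C^\infty$ functions.
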